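\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Ic}{I_{com}}
\newcommand{\Io}{I_{obs}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{Limits of data reduction in Markov models using filter matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper bounds the precision that can be retained when a Markov chain is reduced by a filter matrix, as proposed by Ghosh and Chakraborty. The efficiency of a filter is the fraction of Fisher information that it keeps in the worst direction of the parameter. We first show that, for every finite irreducible simple chain, a filter which blanks a fraction $\beta>0$ of the states has efficiency at most $(1-\sqrt\beta)^2+18\gamma/\sqrt\beta$. Here $\gamma$ is the best probability of guessing a state from its two neighbours. For the uniform chain on $k$ states $\gamma=1/k$, and suitable circulant filters attain the leading term as $k\to\infty$ with $\beta$ bounded away from zero. We then consider chains whose transition probabilities are within a factor two of $1/k$. If a fraction $\rho$ of $n$ steps is stored, every estimator has worst case squared error at least of order $\min\{1,k^2/(n\rho^2)\}$, and filters with constant row and column sums attain this order. In this class the storage needed for a given small error therefore grows at least like $1/\rho$. Finally, for the uniform chain of any order on any alphabet, every filter inflates the variance on average by at least an absolute constant times $\rho^{-2}$.
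\end{abstract}

\maketitle

\section{Introduction}

When a categorical time series is too long to be stored, one has to decide in advance which part of it to keep. For a Markov chain on $k$ states, Ghosh and Chakraborty \cite{GC} proposed to fix a $0$--$1$ matrix, called a filter matrix, and to record only the transitions marked in it. A state which belongs to no recorded transition is replaced by a blank. They put forward three classes of filters with $O(k)$ ones as sufficient for identifiability, and estimated the transition probabilities by the EM algorithm. Such a scheme has an obvious competitor. One may keep the first fraction $\rho$ of the realisation and discard the rest, which multiplies every asymptotic variance by $1/\rho$. It is natural to ask how well the best filter can do with the same storage.

The likelihood theory of a completely observed chain goes back to Anderson and Goodman \cite{AG} and Billingsley \cite{Bi}. Wolfer and Kontorovich \cite{WK} gave finite sample minimax bounds. Barsotti et al.\ \cite{Ba} studied a chain observed at random times, and Geiger and Temmel \cite{GT} studied lumpings of states which preserve the entropy rate. In continuous time, Harunari et al.\ \cite{Ha} and van der Meer, Ertel and Seifert \cite{MES} used the Markov renewal structure of a record of selected transitions. Gu \cite{Gu} recently showed that recording one spanning directed cycle identifies the generator. These works do not address the variance of estimation under the best choice of filter. The closest results known to us are the covariance matrices computed in \cite{GC} for one filter and two data sets with three states.

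In this paper we prove bounds which hold for all filters. Suppose that a state of a simple chain is hard to guess from its neighbours. Then a filter which stores a fraction $\rho$ of the states keeps, in some direction, at most a fraction
\[
\big(1-\sqrt{1-\rho}\,\big)^2
\]
of the Fisher information, up to an explicit error term. For the uniform chain with many states this curve is attained. It lies strictly below $\rho$ for $0<\rho<1$, and is about $\rho^2/4$ for small $\rho$. A factor $\rho^2$ is familiar when entries are deleted independently, since a pair of entries then survives with probability $\rho^2$ (see Lounici \cite{Lo}). A filter stores whole transitions and can be designed freely, so one might expect it to escape this loss. For the chains considered here it does not.

Section 2 gives the setup and defines efficiency. Section 3 states the main inequality. Section 4 shows that it is asymptotically exact for the uniform chain, and exact within a factor three for chains with comparable transition probabilities. Section 5 gives finite sample bounds for arbitrary estimators on a class of such chains. Section 6 treats uniform multiple Markov chains. Section 7 returns to the examples of \cite{GC}. The proofs of the theorems are in Section 8, the appendix.

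\section{Setup}

Let $\X=(X_t)$ be a stationary irreducible Markov chain on $\{1,\dots,k\}$, $k\ge2$, with transition matrix $P=((p_{ij}))$ and stationary law $\pi$. Known structural zeroes are allowed, provided at least one parameter is free. The chain is called \emph{uniform} if $p_{ij}=1/k$ for all $i,j$. For a filter matrix $\F=((f_{ij}))$ put
\[
R_t=f_{X_tX_{t+1}},\qquad H_t=1-R_t,\qquad B_t=H_{t-1}H_t .
\]
The transition from $X_t$ to $X_{t+1}$ is recorded if $R_t=1$, and $X_t$ is blank if $B_t=1$. The \emph{blank fraction} is $\beta=EB_0$ and the \emph{stored fraction} is $\rho=1-\beta$. We do not charge the filter for storing the positions of the blanks. We write $\Y$ for the filtered version of $X_0,\dots,X_n$. It is equivalent to the list of recorded transitions together with their times. For each state $j$ let
\[
u_j=\Pr(R_{-1}=1\mid X_0=j),\qquad v_j=\Pr(R_0=1\mid X_0=j),
\]
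and put $a_j=1-u_j$, $b_j=1-v_j$. By the Markov property $\beta=\sum_j\pi_ja_jb_j$.

\begin{example}
Let $k=3$ and suppose that only $1\to2$ and $3\to3$ are recorded. The realisation $121323312$ becomes $12\,\_\,\_\,\_\,3312$. The unrecorded transition $3\to1$ can be read from the filtered chain because both transitions next to it are recorded.
\end{example}

A \emph{direction} is a function $g$ on the possible transitions with $\sum_jp_{ij}g(i,j)=0$ for every $i$. It corresponds to the submodel $p_{ij}\{1+\varepsilon g(i,j)\}$. Write $g_t=g(X_t,X_{t+1})$ and $S_n=\sum_{t=0}^{n-1}g_t$. Apart from a bounded term due to $X_0$, the complete data score at $\varepsilon=0$ is the martingale $S_n$, and the observed data score is $E(S_n\mid\Y)$ (see Louis \cite{Lou}). The Fisher informations per step are therefore
\[
\Ic(g)=Eg_0^2,\qquad \Io(g)=\lim_{n\to\infty}n^{-1}E\{E(S_n\mid\Y)^2\}.
\]
The limit exists by Lemma \ref{renewal} below.

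\begin{defn}
The \emph{efficiency} of $\F$ at $P$ is $e=\min_{g\ne0}\Io(g)/\Ic(g)$.
\end{defn}

Let $i_{obs}$ and $i_{com}$ be the matrices of these two quadratic forms, and let $V_{obs}$ and $V_{com}$ be their inverses. If $e>0$, then $1/e$ is the largest value of $x'V_{obs}x/x'V_{com}x$. It is thus the largest factor by which filtering inflates the variance bound for a linear function of the parameters. Also $1-e$ is the largest eigenvalue of $I-i_{obs}i_{com}^{-1}$, the matrix which governs the local rate of the EM algorithm \cite{DLR,MR}. Keeping the first fraction $\rho$ of the realisation, which we call \emph{truncation}, has efficiency $\rho$.

For $\ell\ge0$ let $A_\ell$ be the event $\{R_{-1}=1,\ H_0=\dots=H_{\ell-1}=1,\ R_\ell=1\}$. Given a direction $g$, let $m(j)=E(g_0\mid X_0=j,R_0=1)$, with $m(j)=0$ if $v_j=0$. Put
\[
T_\ell=\sum_{t=0}^{\ell-1}g_t+m(X_\ell),\qquad \bar T_\ell=E(T_\ell\mid A_\ell,X_0,X_\ell),\qquad
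\Delta=E[R_0\{g_0-m(X_0)\}^2].
\]
The next lemma rests on the discrete version of the renewal structure used in \cite{Ha,MES}.

\begin{lem}\label{renewal}
For every direction $g$ we have $\Io(g)=\Delta+\sum_{\ell\ge0}E(\bar T_\ell^2;A_\ell)$.
\end{lem}

\begin{proof}
If no possible transition is recorded, both sides vanish. Otherwise cut the chain after each recorded transition. A block consists of $\ell\ge0$ unrecorded transitions followed by a recorded one. The filtered chain shows its first state, its length and its last transition. Measure time from the start of a complete block. By the Markov property, the conditional expectation of $\sum_{t=0}^\ell g_t$ given $\Y$ is
\[
U=\bar T_\ell+\{g_\ell-m(X_\ell)\}.
\]
By irreducibility, the lengths of the unrecorded runs have geometric tails. Hence $E(S_n\mid\Y)$ differs by $O(1)$ in $L^2$ from the sum of the variables $U$ over the blocks which start at times $1,\dots,n-1$. By optional stopping, each $U$ has mean zero given the past up to the start of its block. The terms of this sum are therefore orthogonal, and $\Io(g)=\sum_\ell E(U^2;A_\ell)$. The two summands of $U$ are orthogonal on $A_\ell$. The second contributes $\Delta$ in total, since each recorded transition ends exactly one block.
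\end{proof}

\section{Loss of information}

A blank costs nothing if its value can be deduced from the neighbouring states. A general bound must allow for this, and we do so through the following quantity.

\begin{defn}
The \emph{guessing probability} of the chain is
\[
\gamma=\sum_{i,l}\max_j\ \pi_ip_{ij}p_{jl}.
\]
It is the largest probability with which $X_0$ can be guessed from $X_{-1}$ and $X_1$.
\end{defn}

The form of the bound is suggested by capture--recapture estimation with two lists (Chandra Sekar and Deming \cite{SD}). A visit to $j$ has two independent chances of being stored, on entry and on exit. The visits which are missed twice have to be inferred from the others. Given $X_0=j$, the additive part of $B_0$ in the sense of H\'ajek \cite{Haj} is $b_jH_{-1}+a_jH_0-a_jb_j$. Only a fraction $u_jv_j\le(1-\sqrt{a_jb_j})^2$ of its second moment comes from stored visits. The proof in the appendix combines these scores with random signs.

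\begin{thm}\label{main}
For every finite irreducible simple Markov chain and every filter matrix with blank fraction $\beta>0$,
\[
e\le\big(1-\sqrt\beta\,\big)^2+\frac{18\gamma}{\sqrt\beta}.
\]
\end{thm}

No assumption is made on the mixing time, on the stationary law or on identifiability. The filter may even be chosen with knowledge of $P$.

\begin{cor}
a) If $9\gamma<\beta(1-\sqrt\beta)$, the filter is strictly less efficient than truncation with the same stored fraction.

b) If $p_{ij}\le C/k$ for all $i,j$ and $\beta>0$, then $e\le(1-\sqrt\beta)^2+18C^2/(k\sqrt\beta)$.
\end{cor}

\begin{proof}
For a), note that $(1-\beta)-(1-\sqrt\beta)^2=2\sqrt\beta(1-\sqrt\beta)$. For b), note that $\gamma\le C^2/k$.
\end{proof}

\begin{example}
Take the uniform chain with $k$ odd, and split $\{2,\dots,k\}$ into two halves $I$ and $J$. Record every transition except those from $I$ to $1$ and those from $1$ to $J$. Every interior blank is then the state $1$, so $e=1$. Here $\gamma=1/k$ and $\beta\sim1/(4k)$. Hence $e-(1-\sqrt\beta)^2\sim\gamma/(2\sqrt\beta)$ as $k\to\infty$. Thus the second term in Theorem \ref{main} is needed, and the constant $18$ cannot be replaced by a number below $1/2$.
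\end{example}

\section{Optimal filter matrices}

We now look for filters which come close to the bound. The first lemma uses only the blocks with at most one unrecorded transition.

\begin{lem}\label{third}
If $u_j\ge r$ and $v_j\ge r$ for every $j$, where $r>0$, then $e\ge r^2/3$.
\end{lem}

\begin{proof}
Put $K_0=E\,m(X_0)^2$ and $K_1=E[H_0\{g_0+m(X_1)\}^2]$. The terms $\ell=0,1$ of Lemma \ref{renewal} give $\Io(g)\ge\Delta+r^2(K_0+K_1)$. On the other hand
\[
\Ic(g)=\Delta+E\{R_0m(X_0)^2\}+E(H_0g_0^2)\le\Delta+3K_0+2K_1.\qedhere
\]
\end{proof}

Suppose that $1/(Ck)\le p_{ij}\le C/k$ with $C$ fixed. Let the entries of $\F$ be independent and equal to $1$ with a fixed probability $r\in(0,1)$. By Hoeffding's inequality \cite{Ho}, all $u_j$ and $v_j$ are $r+o(1)$ with probability tending to one as $k\to\infty$. Then $\beta\to(1-r)^2$, and Lemma \ref{third} shows that Theorem \ref{main} is asymptotically exact within a factor three for all such chains. To remove this factor for the uniform chain we need blocks of every length.

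\begin{defn}
A filter is \emph{balanced with rate} $r\in(0,1)$ if $u_j=v_j=r$ for all $j$. In this case we write $h=1-r$ and $Q=((p_{ij}(1-f_{ij})/h))$.
\end{defn}

The matrix $Q$ is stochastic and preserves $\pi$. We write $E_Q$ and $\|\cdot\|$ for the expectation and the $L^2$ norm under the chain with matrix $Q$ started from $\pi$. For a direction $g$ put $c=m/h$, and put $g^{[0]}(i,j)=g(i,j)+rc(i)$ on the unrecorded transitions. Then $E_Q(g^{[0]}_0\mid X_0)=0$.

\begin{lem}\label{balanced}
For a balanced filter with rate $r$,
\[
\Ic(g)=\Delta+h\|g^{[0]}\|^2+rh\|c\|^2,\qquad
\Io(g)=\Delta+r^2\sum_{\ell\ge0}h^\ell\|\bar T_\ell\|^2,
\]
where $\bar T_\ell=E_Q(T_\ell\mid X_0,X_\ell)$ and
\[
T_\ell=\sum_{t=0}^{\ell-1}\{g^{[0]}_t-rc(X_t)\}+hc(X_\ell).
\]
\end{lem}

\begin{proof}
Given $X_0=i$, the mean of $g_0$ is $hc(i)$ on recorded transitions and $-rc(i)$ on the others. Since $rh^2+hr^2=rh$, this gives the first formula. The event $A_\ell$ has probability $r^2h^\ell$. Conditionally on it, $X_0,\dots,X_\ell$ is the chain with matrix $Q$ started from $\pi$. The second formula now follows from Lemma \ref{renewal}.
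\end{proof}

For the uniform chain, a filter with $d$ ones in every row and column has $\beta=(1-d/k)^2$. The next theorem shows that a suitable filter of this kind is asymptotically optimal among all filters which store no more. It includes the sparse range, where the error term of Theorem \ref{main} exceeds the leading term.

\begin{thm}\label{sharp}
Fix $\delta>0$. For the uniform chain on $k$ states, let $e^*(k,d)$ be the largest efficiency of a filter with $\beta\ge(1-d/k)^2$. Then, as $k\to\infty$,
\[
e^*(k,d)=\{1+o(1)\}\,(d/k)^2
\]
uniformly over integers $1\le d\le(1-\delta)k$. This asymptotic value is attained by a circulant filter with $d$ ones in each row.
\end{thm}

\section{Estimation from a finite sample}

Fisher information describes the limit $n\to\infty$ for fixed $k$, and the efficiency concerns only the worst direction. We now show that a loss of the same order appears in the total error, for every sample size and every method of estimation. Let
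\[
\mathcal P_k=\{P:\ 1/(2k)\le p_{ij}\le2/k\ \text{for all }i,j\},
\]
and define the minimax risk
\[
\mathcal R_n(\F)=\inf_{\hat P}\ \sup_{P\in\mathcal P_k}E\sum_{i,j}(\hat p_{ij}-p_{ij})^2,
\]
where $\hat P$ ranges over all estimators based on $\Y$. In this section $\rho$ is the stored fraction under the uniform chain. Under any $P\in\mathcal P_k$ the stored fraction lies between $\rho/8$ and $8\rho$.

\begin{thm}\label{minimax}
There are absolute constants $C_1,C_2>0$ such that the following hold for all $k\ge2$ and $n\ge1$.

a) Every filter satisfies $\mathcal R_n(\F)\ge C_1\min\{1,k^2/(n\rho^2)\}$.

b) Every filter with exactly $d\ge1$ ones in each row and each column satisfies $\mathcal R_n(\F)\le C_2\min\{1,k^2/(n\rho^2)\}$.
\end{thm}

The following consequence of part a) is immediate.

\begin{cor}
If $\mathcal R_n(\F)\le\varepsilon^2<C_1$, then $n\rho\ge C_1k^2/(\rho\varepsilon^2)$.
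\end{cor}

Without filtering, that is for $d=k$, a sample of order $k^2/\varepsilon^2$ states is enough. On $\mathcal P_k$ a filter therefore multiplies the storage needed for this accuracy by at least a constant times $1/\rho$. A filter with $O(k)$ ones, such as a member of one of the three basic classes of \cite{GC}, has $\rho=O(1/k)$. It must run for at least order $k^4/\varepsilon^2$ steps and store at least order $k^3/\varepsilon^2$ states.

\section{Multiple Markov chains}

A chain of order $s$ on $k$ symbols is filtered in \cite{GC} through the simple chain of its $s$-tuples. A filter is then a set of words of length $s+1$, and the window $W_t=(X_t,\dots,X_{t+s})$ is recorded when it belongs to this set. We let $\rho$ be the probability that a given symbol lies in some recorded window. For $s=1$ this is the earlier definition. The information forms and the efficiency are those of the chain of tuples.

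For $s\ge2$ a tuple is determined by its two neighbours, so Theorem \ref{main} gives no information. The quadratic loss nevertheless persists at the uniform chain, whose symbols are independent and equally likely. We measure it by the average variance inflation over all $(k-1)k^s$ parameters,
\[
\mathcal V=\frac{\operatorname{tr}(V_{obs}V_{com}^{-1})}{(k-1)k^s},
\]
with $\mathcal V=\infty$ if $e=0$. Clearly $1\le\mathcal V\le1/e$.

\begin{thm}\label{multiple}
Consider the uniform chain in the model of order $s\ge1$ on $k\ge2$ symbols.

a) Every filter satisfies $\mathcal V\ge10^{-4}\rho^{-2}$.

b) Let $d$ be an integer with $1\le d\le k/(20s)$. Record the words whose symbols sum to one of $1,\dots,d$ modulo $k$. Then $\rho=1-(1-d/k)^{s+1}$ and $\mathcal V\le1/e\le540\rho^{-2}$.
\end{thm}

For the stored fractions in b), the smallest possible inflation is thus of order $\rho^{-2}$, with constants that depend on neither $k$ nor $s$. We do not determine the exact constant for $s\ge2$.

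\section{Practical example}

The computations in \cite{GC} can be compared with truncation. In their simulation $16\%$ of the states are blank. The reported variance of $\hat p_{31}$ rises from $6.03\times10^{-4}$ to $1.80\times10^{-3}$, a factor of about $3.0$. Truncation would give a factor of $1.19$. In their rainfall data $45.35\%$ of the states are blank. The variance of $\hat p_{32}$ rises from $9.66\times10^{-4}$ to $2.6\times10^{-3}$, a factor of about $2.7$, against $1.83$ for truncation.

With three states $\gamma$ is large, so Theorem \ref{main} does not force these values. It does show that the disadvantage cannot be removed by a better filter when $\gamma$ is small. As $\gamma\to0$, the lower bounds on the worst inflation at these two blank fractions tend to about $2.78$ and $9.38$.

\section{Appendix}

\subsection*{Proof of Theorem \ref{main}:}

\begin{proof}
We may assume $e>0$. Fix $\eta$ with $1-e<\eta<1$. Then $\Ic(g)-\Io(g)\le\eta\Ic(g)$ for every direction $g$.

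\step{Step 1: A statistic orthogonal to the data.}
For a function $c$ on the states put
\[
Z_t=B_t\big[c(X_t)-E\{c(X_t)\mid X_{t-1},X_{t+1},B_t=1\}\big].
\]
Let $\mathcal G_t$ be generated by $B_t$, $(1-B_t)X_t$ and all the states other than $X_t$. By the Markov property $E(Z_t\mid\mathcal G_t)=0$. For $0<t<n$, the following are $\mathcal G_t$-measurable: $\Y$, every $Z_{t'}$ with $|t'-t|\ge2$, and every $g_{t'}$ with $t'\ne t-1,t$. Hence $Z=\sum_{t=1}^{n-1}Z_t$ satisfies
\[
E[\{S_n-E(S_n\mid\Y)\}Z]=(n-1)E\{Z_0(g_{-1}+g_0)\},
\]
and $n^{-1}EZ^2\to EZ_0^2+2E(Z_0Z_1)$. Also $n^{-1}E\{S_n-E(S_n\mid\Y)\}^2\to\Ic(g)-\Io(g)$. Using $2xy\le x^2/\eta+\eta y^2$ we obtain
\begin{equation}\label{dual}
2E\{Z_0(g_{-1}+g_0)\}\le\Ic(g)+\eta\{EZ_0^2+2E(Z_0Z_1)\}.
\end{equation}

\step{Step 2: Choice of the direction.}
Put $w_j=a_j+b_j-a_jb_j$ and $J=\{j:w_j>\eta\}$. Let $\tau_j=\eta/w_j$ for $j\in J$ and $\tau_j=0$ otherwise. Put $x_j=\tau_ja_j$ and $y_j=\tau_jb_j$. Since $a_j,b_j\le w_j$, both $x_j$ and $y_j$ lie in $[0,\eta]$. Suppose $c$ vanishes outside $J$, and define
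\[
\tilde g(i,j)=(1-f_{ij})y_jc(j)+(1-f_{ij}-b_i)x_ic(i).
\]
Its conditional mean given the first state is $\bar g(i)=\sum_jp_{ij}(1-f_{ij})y_jc(j)$. So $g(i,j)=\tilde g(i,j)-\bar g(i)$ is a direction, and $\Ic(g)\le E\tilde g(X_0,X_1)^2$.

For $j\in J$ we have $y_j+(1-b_j)x_j=\eta$. Hence, on the event $B_0=1$, the sum $g_{-1}+g_0$ equals $\eta c(X_0)-\bar g(X_0)$ plus a function of $X_{-1}$ and $X_1$. Since $E\{Z_0c(X_0)\}=EZ_0^2$, inequality \eqref{dual} gives
\begin{equation}\label{four}
\eta EZ_0^2\le E\tilde g(X_0,X_1)^2+2E\{Z_0\bar g(X_0)\}+2\eta E(Z_0Z_1).
\end{equation}

\step{Step 3: Random signs.}
Let $c(j)$, $j\in J$, be independent fair signs, and let $\mathbb E$ denote the expectation over both the chain and the signs. The mean of $c(i)c(j)$ is $1$ if $i=j\in J$, and $0$ otherwise.

When $B_t=1$, draw $X_t'$ from the law of $X_t$ given $X_{t-1}$, $X_{t+1}$ and $B_t=1$. Make these draws independently given $\X$. Then $Z_t$ is the average of $B_t\{c(X_t)-c(X_t')\}$ over the draw. We claim that
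\begin{equation}\label{collide}
\Pr(X_0=X_1),\quad\Pr(B_0=1,X_0'=X_0),\quad\Pr(B_0=B_1=1,X_0'=X_1')
\end{equation}
are all at most $\gamma$. The first is the success probability of one particular guess for $X_0$. For the other two, condition on $\X$ and $X_1'$. Each is then at most
\begin{multline*}
E\Big\{B_0\max_j\Pr(X_0=j\mid X_{-1},X_1,B_0=1)\Big\}\\
=\sum_{i,l}\max_j\ \pi_ip_{ij}p_{jl}(1-f_{ij})(1-f_{jl})\le\gamma.
\end{multline*}
We now expand each term of \eqref{four}, average over the signs and use the bounds on \eqref{collide}. This gives
\begin{align*}
\mathbb EZ_0^2&=\mathbb E\{Z_0c(X_0)\}\ge\sum_{j\in J}\pi_ja_jb_j-\gamma,\\
\mathbb E(Z_0Z_1)&\le\Pr(X_0=X_1)+\Pr(B_0=B_1=1,X_0'=X_1')\le2\gamma,\\
\mathbb E\{Z_0\bar g(X_0)\}&\le\eta\sum_i\pi_ip_{ii}\le\eta\gamma,\\
\mathbb E\tilde g(X_0,X_1)^2&\le\sum_{j\in J}\pi_j\{a_jy_j^2+b_j(1-b_j)x_j^2\}+2\eta^2\gamma.
\end{align*}
The expression in braces in the last line is $\tau_j^2a_jb_jw_j=\eta\tau_ja_jb_j$. Substituting in \eqref{four} and dividing by $\eta$ we get
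\begin{equation}\label{nine}
\sum_{j\in J}\pi_ja_jb_j(1-\tau_j)\le9\gamma.
\end{equation}

\step{Step 4: Passing to the blank fraction.}
Put $z_j=\sqrt{a_jb_j}$ and $\zeta=1-\sqrt{1-\eta}$. Then $\eta=\zeta(2-\zeta)$ and $w_j\ge z_j(2-z_j)$. If $z_j>\zeta$, then $j\in J$ and
\[
a_jb_j(1-\tau_j)\ge z_j(z_j-\zeta)\,\frac{2-z_j-\zeta}{2-z_j}\ge(1-\zeta)z_j(z_j-\zeta).
\]
For the remaining states the last expression is not positive, while every term of \eqref{nine} is nonnegative. Since $\sum_j\pi_jz_j^2=\beta$ and $\sum_j\pi_jz_j\le\sqrt\beta$, it follows that
\[
(1-\zeta)\sqrt\beta\,(\sqrt\beta-\zeta)\le9\gamma.
\]
Let $\eta$ decrease to $1-e$, so that $1-\zeta\to\sqrt e$. Using $x^2-y^2\le2x(x-y)$ we conclude that
\[
e-(1-\sqrt\beta)^2\le2\sqrt e\,\{\sqrt e-(1-\sqrt\beta)\}\le18\gamma/\sqrt\beta.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{sharp}:}

\begin{proof}
Put $r=d/k$ and $h=1-r\ge\delta$. Part 1 constructs the filter and Part 2 proves the upper bound.

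\step{Part 1.}

\step{Step 1: The filter.}
Let $D$ be a uniformly chosen set of $d$ residues modulo $k$. Hoeffding's inequality for sampling without replacement \cite{Ho} states that the sum of $d$ draws from a population in $[-1,1]$ with mean zero has modulus at least $t$ with probability at most $2\exp\{-t^2/(2d)\}$. Apply it with $t^2=2d\log(4k)$ to the real and imaginary parts of the $k-1$ nontrivial characters $\chi$. The failure probabilities add up to less than one. So some $D$ satisfies $|\sum_{x\in D}\chi(x)|\le2\sqrt{d\log(4k)}$ for all these characters.

Let $f_{ij}=1$ exactly when $j-i\in D$. This filter is balanced with rate $r$. The matrix $Q$ is circulant, so its operator norm $\lambda$ on functions of mean zero satisfies
\begin{equation}\label{lambda}
\frac{\lambda}{\sqrt r}\le\frac2\delta\sqrt{\frac{\log(4k)}k}.
\end{equation}
In particular $\lambda\le1/2$ for large $k$.

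\step{Step 2: Reduction.}
We use Lemma \ref{balanced}. The term $\Delta$ occurs in both informations, so we may take $\Delta=0$. If $c$ has mean $\bar c$, this mean adds the constant $\bar c(h-r\ell)$ to $T_\ell$, and the rest of $T_\ell$ has mean zero. Since $r^2\sum_\ell h^\ell(h-r\ell)^2=rh$, it contributes $rh\bar c^2$ to both informations. So we may also take $\bar c=0$.

Let $y(j)=E_Q(g_0^{[0]}\mid X_1=j)$. Then $y$ has mean zero and $\|y\|\le\|g^{[0]}\|$. Put
\[
w^2=r^2\|c\|^2+\|y+hc\|^2,\qquad N=\|y\|+\|c\|,
\]
\[
\Gamma=h^2\|c\|^2+h(\|g^{[0]}\|^2-\|y\|^2)+\frac hr\,w^2.
\]
Expanding the squares gives the identity
\begin{equation}\label{identity}
\Gamma=\Ic(g)+\frac{h^2}r\|y+c\|^2.
\end{equation}

\step{Step 3: The contribution of each block length.}
We have $\|\bar T_0\|^2=h^2\|c\|^2$. Since $\bar T_1=T_1$,
\[
\|\bar T_1\|^2=\|g^{[0]}\|^2-\|y\|^2+w^2-2rh\langle c,Qc\rangle,
\]
and the last term is at most $2\lambda N^2$ in modulus. For $\ell\ge2$, the conditional means of $T_\ell$ given $X_0$ and given $X_\ell$ are the functions
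\[
\Phi=-r\sum_{t=0}^{\ell-1}Q^tc+hQ^\ell c,\qquad
\Psi=hc+\sum_{t=0}^{\ell-1}(Q')^ty-r\sum_{t=1}^{\ell}(Q')^tc,
\]
where $Q'$ is the transpose of $Q$. Both have mean zero. Moreover $\|\Phi+rc\|$ and $\|\Psi-y-hc\|$ are at most $2\lambda N$. Hence $\|\Phi\|^2+\|\Psi\|^2\ge w^2-6\lambda Nw$.

The variable $\Phi(X_0)+\Psi(X_\ell)$ has inner product $\|\Phi\|^2+\|\Psi\|^2$ with $\bar T_\ell$. Its squared norm is at most $1+\lambda$ times this quantity. By the Cauchy--Schwarz inequality,
\[
\|\bar T_\ell\|^2\ge\frac{\|\Phi\|^2+\|\Psi\|^2}{1+\lambda}\ge(1-\lambda)w^2-6\lambda Nw.
\]

\step{Step 4: Summation.}
Since $\sum_{\ell\ge1}h^\ell=h/r$, Step 3 gives
\[
r^{-2}\Io(g)\ge(1-\lambda)\Gamma-2\lambda N^2-6\lambda Nw\,h/r.
\]
The definition of $\Gamma$ gives $wh/r\le\sqrt{\Gamma/r}$. Identity \eqref{identity} gives $N\le2\|y\|+\|y+c\|\le3\sqrt\Gamma/h$. Therefore
\[
\Io(g)\ge r^2\Big(1-\frac{37\lambda}{h^2\sqrt r}\Big)\Gamma.
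\]
By \eqref{lambda} and \eqref{identity}, $e\ge\{1-o(1)\}r^2$ uniformly in $d$.

\step{Part 2.}
Let $\F$ be any filter with $\beta\ge h^2$. If $r\ge k^{-1/3}$, Theorem \ref{main} gives $e\le r^2+18/(\delta k)=\{1+o(1)\}r^2$. So suppose $r<k^{-1/3}$, and note that $\rho\le2r$.

\step{Step 1: An unrecorded rectangle.}
Put $\nu=\lfloor k^{1/9}\rfloor$ and draw $2\nu$ independent uniform states. Let $I$ consist of the first $\nu$ and $J$ of the rest. With probability at least $p=1-2\nu^2/k-\nu^2\rho=1-o(1)$, the draws are distinct and $I\times J$ contains no recorded transition.

By stationarity $E(R_{-1}H_0)=E(H_0R_1)\le\rho/2$. Hence, restricted to the above event, the value $u_i$ at each draw in $I$ and the value $v_j$ at each draw in $J$ have expectation at most $\rho/2$. We can therefore fix an outcome in this event with
\begin{equation}\label{rect}
\sum_{i\in I}u_i+\sum_{j\in J}v_j\le\nu\rho/p.
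\end{equation}

\step{Step 2: A direction on the rectangle.}
For a state $x$, partition $I$ into the singletons $\{i\}$ with $f_{xi}=1$ and the set of remaining elements. Let $\Pi_x$ be the orthogonal projection of $\mathbb R^I$ onto the functions which are constant on each part. On the $(\nu-1)$-dimensional space of functions with sum zero, $\Pi_x$ has trace at most $\sum_{i\in I}f_{xi}$. Averaging over $x$, we find a function $\varphi$ on $I$ with sum zero and Euclidean norm one such that
\[
\frac1k\sum_x|\Pi_x\varphi|^2\le\frac1{\nu-1}\sum_{i\in I}u_i.
\]
Define $\tilde\Pi_x$ and $\psi$ on $J$ in the same way, using $f_{jx}$ and $v_j$. Extend all these functions by zero. Then $g(i,j)=\varphi(i)\psi(j)$ is a direction with $\Ic(g)=k^{-2}$.

\step{Step 3: Its observed information.}
Put
\[
G_t=(\Pi_{X_{t-1}}\varphi)(X_t)\,(\tilde\Pi_{X_{t+2}}\psi)(X_{t+1}).
\]
Let $1\le t\le n-2$, and condition on $(X_t,X_{t+1})\in I\times J$ and on all the other states. The pair is then uniform on $I\times J$, and $\Y$ reveals exactly the two parts which contain $X_t$ and $X_{t+1}$. Hence $E(g_t\mid\Y)=E(G_t\mid\Y)$.

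The variables $G_t$ are orthogonal. Indeed $G_tG_{t+1}=0$, because $I$ and $J$ are disjoint. Also $G_t$ averages to zero over $X_t$, which does not occur in $G_{t'}$ for $t'\ge t+2$. It follows that $\Io(g)\le EG_0^2$. By Step 2 and \eqref{rect},
\[
e\le k^2EG_0^2\le\frac{\sum_{i\in I}u_i\ \sum_{j\in J}v_j}{(\nu-1)^2}
\le\Big\{\frac{\nu\rho}{2(\nu-1)p}\Big\}^2\le\{1+o(1)\}r^2.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{minimax}:}

\begin{proof}
Part 1 proves a) by Assouad's method (see Tsybakov \cite{Ts}), with paired perturbations of the kind used by Paninski \cite{Pa}. Part 2 proves b).

\step{Part 1.}

\step{Step 1: Free cells.}
Group the states into classes of size two, with one singleton if $k$ is odd. Give the two states of each pair the signs $\sigma=1$ and $\sigma=-1$. A \emph{cell} is a product of two classes. It is \emph{marked} if it contains a recorded transition. Under the uniform law the marked cells have total mass at most $4\rho$.

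Suppose first that $\rho\le1/32$. Call a class $A$ of size two \emph{quiet} if, for the class $K$ of a uniform state, each of $K\times A$ and $A\times K$ is marked with probability at most $48\rho$. By Markov's inequality the quiet classes have mass at least $1-1/3-2/12=1/2$. Call a cell \emph{free} if it is unmarked and both its classes are quiet. The free cells have mass at least $1/4-4\rho\ge1/8$. Their number $M$ is therefore at least $k^2/32$.

If $\rho>1/32$, call every product of two classes of size two free. Again $M\ge k^2/32$.

\step{Step 2: The alternatives.}
Let $\omega$ assign a sign to each free cell and zero to the other cells. For $0<\varepsilon\le1/2$ put
\[
p^\omega_{ij}=\{1+\varepsilon\,\omega(q)\sigma(i)\sigma(j)\}/k,
\]
where $q$ is the cell containing $(i,j)$. These matrices are doubly stochastic and belong to $\mathcal P_k$. Let $K_t$ and $\sigma_t$ be the class and the sign of $X_t$. At each visit to the singleton we use an independent fair sign.

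The probability of a path is $k^{-n-1}\prod_t\{1+\varepsilon\omega(K_t\times K_{t+1})\sigma_t\sigma_{t+1}\}$. It follows that the classes are independent, with the same law for every $\omega$. Given the classes, $\sigma_0$ and the products $\sigma_t\sigma_{t+1}$ are independent signs, with means $0$ and $\varepsilon\omega(K_t\times K_{t+1})$.

\step{Step 3: Enlarging the data.}
Reveal all the classes. If $\rho\le1/32$, reveal also the signs at both ends of each transition in a marked cell. If $\rho>1/32$, reveal all the signs. These data determine $\Y$.

Given the classes, the revealed signs are equivalent to one fair sign and the independent products $\sigma_t\sigma_{t+\ell}$ over consecutive revealed times $t<t+\ell$. Such a product has mean $\pm\varepsilon^\ell$ if all the $\ell$ cells in between are free. We then call $[t,t+\ell]$ a \emph{link}. Otherwise the product has mean zero for every $\omega$.

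For given $t$ and $\ell\ge1$, the probability of a link is at most $(48\rho)^2$. This is trivial if $\rho>1/32$. Otherwise $K_t$ and $K_{t+\ell}$ must be quiet, and the two cells $K_{t-1}\times K_t$ and $K_{t+\ell}\times K_{t+\ell+1}$ must be marked. These two cells are independent, which gives the bound.

\step{Step 4: Testing the signs.}
The Kullback--Leibler divergence between signs with means $x$ and $-x$ is $x\log\{(1+x)/(1-x)\}$, which is at most $4x^2$ for $0\le x\le1/2$. Let $\mathrm{KL}_q$ be the divergence between the laws of the enlarged data before and after reversing $\omega(q)$. A link of length $\ell$ is affected by at most $\ell$ cells. Hence, for every $\omega$,
\[
\sum_q\mathrm{KL}_q\le n(48\rho)^2\sum_{\ell\ge1}4\ell\varepsilon^{2\ell}\le8n(48\rho)^2\varepsilon^2.
\]
Take $\varepsilon^2=\min[1/4,\ M/\{16n(48\rho)^2\}]$. The average of $\mathrm{KL}_q$ over the free cells is then at most $1/2$. By Pinsker's and Jensen's inequalities, so is the average total variation distance. For uniformly random $\omega$, any rule therefore guesses at least $M/4$ of the signs $\omega(q)$ wrongly on average.

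The matrices equal to $\sigma(i)\sigma(j)/2$ on one free cell and to zero elsewhere are orthonormal. The corresponding coefficients of $P^\omega$ are $2\varepsilon\omega(q)/k$. Guess $\omega(q)$ by the sign of the coefficient of $\hat P$. Each wrong guess costs at least $4\varepsilon^2/k^2$ in squared error. Thus $\mathcal R_n(\F)\ge M\varepsilon^2/k^2\ge\varepsilon^2/32$, which proves a).

\step{Part 2.}
The constant estimator $\hat p_{ij}=1/k$ has loss at most one, so we may assume $n\ge3$. Put $r=d/k$, so that $r\le\rho\le2r$. Define
\begin{gather*}
\alpha_i=\Pr(R_{-1}=1,X_0=i),\qquad \zeta_j=\Pr(R_{-1}=1,X_0=j,R_0=1)=\alpha_jv_j,\\
\xi_{ij}=\Pr(R_{-1}=1,X_0=i,X_1=j,R_1=1)=\alpha_ip_{ij}v_j.
\end{gather*}
The occurrences of these events can be read from $\Y$, and
\begin{equation}\label{ratio}
p_{ij}=\frac{\xi_{ij}\,\alpha_j}{\alpha_i\,\zeta_j}.
\end{equation}
On $\mathcal P_k$ we have $r/(4k)\le\alpha_i\le4r/k$ and $r/2\le v_j\le2r$. So each of the four probabilities on the right of \eqref{ratio} is at least $r^2/(16k^2)$. Each also lies in a known interval whose endpoints have ratio at most $256$.

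Since $p_{ij}\ge\pi_j/4$, the matrix $P$ has norm at most $3/4$ on the functions of mean zero in $L^2(\pi)$. Consider an event of probability $p$ which involves at most four consecutive states. Its indicator has covariance at most $p(3/4)^{\max(t-3,0)}$ with its shift by $t$. Its empirical frequency therefore has variance $O(p/n)$.

Clip each of the four empirical frequencies to its known interval and substitute them in \eqref{ratio}. The relative error of the result is at most an absolute constant times the sum of the four relative errors. Hence $E(\hat p_{ij}/p_{ij}-1)^2=O\{k^2/(nr^2)\}$. Since $\sum_{i,j}p_{ij}^2\le4$, this proves b).
\end{proof}

\subsection*{Proof of Theorem \ref{multiple}:}

\begin{proof}
We prove a) in Part 1 and b) in Part 2.

\step{Part 1.}
If $\rho>1/18$, the claim follows from $\mathcal V\ge1$. So let $\rho\le1/18$.

\step{Step 1: Orthogonal directions.}
Pair the symbols and give them signs $\sigma$ as in the previous proof. To \emph{swap} a symbol is to replace it by its partner, an unpaired symbol being left fixed. A \emph{cell} now consists of four words of length $s+1$. Their first symbol ranges over one pair, their last symbol ranges over one pair, and their interior symbols are fixed. A cell is \emph{free} if none of its words is recorded. The free cells have total mass
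\[
\mu\ge(2\lfloor k/2\rfloor/k)^2-4\rho\ge4/9-2/9=2/9,
\]
and their number is $\mu k^{s+1}/4$. For a free cell $q$, let $g^q(x_0,\dots,x_s)=\sigma(x_0)\sigma(x_s)$ on $q$ and $g^q=0$ elsewhere. These directions are orthogonal for $\Ic$, and $\Ic(g^q)=p$, where $p=4/k^{s+1}$.

\step{Step 2: Both ends must be touched.}
Let $L_t$ indicate that one of $W_{t-s},\dots,W_{t-1}$ is recorded, either in $\X$ or after swapping $X_t$. Let $L_t'$ indicate that one of $W_{t+1},\dots,W_{t+s}$ is recorded, either in $\X$ or after swapping $X_{t+s}$. Both indicators are invariant under both swaps.

On the event $\{W_t\in q,L_t=0\}$, swapping $X_t$ preserves the probability and $\Y$, but reverses the sign of $g^q(W_t)$. Swapping $X_{t+s}$ does the same on $\{W_t\in q,L_t=1,L_t'=0\}$. Hence
\[
E\{g^q(W_t)\mid\Y\}=E(G_t\mid\Y),\qquad\text{where } G_t=g^q(W_t)L_tL_t'.
\]

\step{Step 3: Covariances.}
Let $U_q$ and $U_q'$ be the conditional means of $L_0$ and $L_0'$ given $W_0=w$, for a word $w\in q$. They do not depend on the choice of $w$. The two indicators are conditionally independent, so $EG_0^2=pU_qU_q'$.

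For $j>s$, swapping $X_0$ reverses the sign of $G_0$ and leaves $G_j$ unchanged. Hence $E(G_0G_j)=0$. For $1\le j\le s$, we bound $|G_0G_j|$ by $L_0L_j'$ on the event $\{W_0\in q,W_j\in q\}$ and condition on $X_0,\dots,X_{j+s}$. This gives
\[
|E(G_0G_j)|\le\Pr(W_0\in q,W_j\in q)\,U_qU_q'\le2k^{-j}pU_qU_q',
\]
because the last $j$ symbols of $W_j$ have only two admissible joint values. Since $1+4\sum_{j\ge1}k^{-j}\le5$, we get $\Io(g^q)\le5U_qU_q'\,\Ic(g^q)$.

\step{Step 4: Averaging.}
We have $EL_0\le2\rho$ and $EL_0'\le2\rho$. So the averages of $U_q$ and of $U_q'$ over the free cells are at most $2\rho/\mu$. We may assume $e>0$. Write $\Io$ as a matrix in an $\Ic$-orthonormal basis which contains the normalized directions $g^q$. Each diagonal entry of the inverse of a positive definite matrix is at least the reciprocal of the corresponding entry of the matrix. By the convexity of $1/(xy)$,
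\[
\mathcal V\ge\frac1{k^{s+1}}\sum_{q\text{ free}}\frac1{5U_qU_q'}\ge\frac{\mu^3}{80\rho^2}\ge\frac{10^{-4}}{\rho^2}.
\]

\step{Part 2.}
Put $r=d/k$ and $h=1-r$. On the chain of tuples the filter is balanced with rate $r$. Each window is recorded with probability $r$ given the symbols before its last one. So the windows are recorded independently, and $\rho=1-h^{s+1}\le(s+1)r$.

We apply Lemma \ref{balanced}, and as before we may take $\Delta=0$. For $\ell\le s$, the tuples at times $0$ and $\ell$ determine all the tuples in between, so $\bar T_\ell=T_\ell$. Put $x=\|g^{[0]}\|$, $y=\|c\|$ and $N^2=sx^2+h^2y^2$. The variables $g_t^{[0]}$ are martingale differences under $Q$. Hence
\begin{equation}\label{short}
\|T_\ell\|\ge|\sqrt\ell\,x-hy|-rsy\ge|\sqrt\ell\,x-hy|-N/19,\qquad0\le\ell\le s.
\end{equation}
Let $\ell$ be uniform on $\{0,\dots,s\}$ and put $z=\sqrt{\ell/s}$. The second moment matrix of $(z,1)$ has trace $3/2$ and determinant $\operatorname{Var}z\ge\operatorname{Var}(z^2)/4\ge1/48$. Its smaller eigenvalue is therefore at least $1/72$. By \eqref{short}, the root mean square of $\|T_\ell\|$ over $0\le\ell\le s$ is at least $N/\sqrt{72}-N/19\ge N/16$.

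Finally $h^s\ge19/20$, and $N^2\ge(s+1)(x^2+ry^2)/2\ge(s+1)\Ic(g)/2$. Therefore
\[
\Io(g)\ge\frac{19}{20}\cdot\frac{r^2(s+1)N^2}{256}\ge\frac{19(s+1)^2r^2}{10240}\,\Ic(g)\ge\frac{\rho^2}{540}\,\Ic(g).\qedhere
\]
\end{proof}

\end{document}
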